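\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\vertk}{\stackrel{{\cal D}}{\longrightarrow}}

\title{The limit laws of the largest interpoint distance for bounded densities with compact support, at all rates faster than $n^{-2/(d+1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the largest interpoint distance of $n$ independent random points in $\R^d$, $d\ge2$, whose common density is bounded and has compact support of diameter $1$. Nothing is assumed about the shape of the support. We determine all nondegenerate limit laws of $a_n(1-M_n)$ when $a_n$ is regularly varying with exponent $\gamma>2/(d+1)$, that is, when the convergence is faster than for an ellipsoid with a unique major axis. There are none if $\gamma>4/(d+3)$. If $3/(d+2)<\gamma\le4/(d+3)$, they are the Weibull laws with shape parameter $2/\gamma$. If $2/(d+1)<\gamma\le3/(d+2)$, they are exactly the laws with survival function $\exp(-t^{1/\gamma}\varphi(t^{1/\gamma}))$, where $\varphi$ is an arbitrary nonzero Bernstein function. For positive continuous densities on convex bodies of class $C^2$ with infinitely many diameters, we express the asymptotic distribution of $M_n$ by an explicit geometric integral. We also give a convex body in $\R^4$ whose diameter is attained on a manifold and whose limit law is not Weibull. The main tool is a Poisson approximation that allows nearly diametral pairs to cluster.
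\end{abstract}

\section{Introduction and statement of the main results}\label{secintro}

Let $X_1,X_2,\ldots$ be independent random points in $\R^d$, $d\ge2$, with a common distribution $\mu$, and put
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|.
\]
We call $\mu$ \emph{admissible} if it has a bounded density $f$ and its support $K$ is compact with diameter $1$. The value $1$ only fixes the unit of length. For the maximum of independent real random variables, the extremal types theorem lists all possible limit laws. We ask for the corresponding list for the deficit $1-M_n$.

Limit laws for $M_n$ have mostly been derived for one class of distributions at a time. For unbounded supports we refer to Jammalamadaka and Janson \cite{jj15} and to Demichel, Fermin and Soulier \cite{dfs15}. Appel, Najim and Russo \cite{anr} studied planar sets with pointed ends. Mayer and Molchanov \cite{mm07} found a Weibull law with normalization $n^{4/(d+3)}$ for the uniform distribution in a ball. Schrempp \cite{sc19} treated smoothly bounded sets with a unique nondegenerate diameter, for which the normalization is $n^{2/(d+1)}$.

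Recently, Henze \cite{he26} and Henze and Jammalamadaka \cite{hj26} found rates between these two. For an ellipsoid whose largest semi-axis has multiplicity $k\ge2$, they obtained a Weibull law with normalization $n^{4/(2d+3-k)}$. The convergence is faster than in Schrempp's setting because a whole manifold of diameters competes for the maximum. In \cite{hj26} they asked for a general theory covering other densities, other convex bodies and other compact supports. The standard route to a Weibull law is the Poisson limit theorem of Silverman and Brown \cite{sb78} or its Chen--Stein version. It requires that two nearly diametral pairs rarely share a point, and this is checked from the local shape of the support.

The purpose of this paper is to classify the limit laws, for all admissible distributions at once, at every normalization exponent larger than $2/(d+1)$. It turns out that a further exponent, $3/(d+2)$, divides this range. Above it, the rate of convergence alone forces a Weibull law. At and below it, an infinite-dimensional family of laws appears.

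A positive sequence $(a_n)$ is \emph{regularly varying with exponent $\gamma$} if $a_{\lfloor sn\rfloor}/a_n\to s^\gamma$ for each $s>0$. Let $\mathcal L_\gamma$ be the set of distribution functions of all real random variables $Y$ with $\PP(Y>0)>0$ such that
\[
a_n(1-M_n)\vertk Y
\]
for some admissible $\mu$ on $\R^d$ and some such sequence $(a_n)$. A \emph{Bernstein function} is a function of the form
\[
\varphi(s)=a+bs+\int_{(0,\infty)}(1-e^{-sx})\,\Pi(\D x),\qquad s>0,
\]
where $a,b\ge0$ and $\Pi$ is a measure with $\int\min(1,x)\,\Pi(\D x)<\infty$. For $\varphi\not\equiv0$, put
\[
F_{\gamma,\varphi}(t)=1-\exp\bigl(-t^{1/\gamma}\varphi(t^{1/\gamma})\bigr),\qquad t>0.
\]

\begin{theorem}[Classification]\label{thm:main}
Let $d\ge2$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\gamma>\frac4{d+3}$, then $\mathcal L_\gamma$ is empty.
\item If $\frac3{d+2}<\gamma\le\frac4{d+3}$, then $\mathcal L_\gamma$ consists precisely of the Weibull laws $1-\exp(-bt^{2/\gamma})$, $b>0$.
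\item If $\frac2{d+1}<\gamma\le\frac3{d+2}$, then $\mathcal L_\gamma$ consists precisely of the laws $F_{\gamma,\varphi}$, where $\varphi$ is a nonzero Bernstein function. Each of them occurs for the uniform distribution on some compact set.
\end{enumerate}
\end{theorem}

The restrictions in Theorem~\ref{thm:main} come from an approximation that holds for every sample size. For $x\in K$ and $0<\varepsilon<1$, let
\[
p_\varepsilon(x)=\PP(\|x-X_1\|\ge1-\varepsilon),\qquad p(\varepsilon)=\PP(\|X_1-X_2\|\ge1-\varepsilon).
\]
With $\psi(s)=(1-e^{-s})/s$ and $\psi(0)=1$, define
\begin{equation}\label{deflambda}
\Lambda_n(\varepsilon)=\frac{n^2}2\,\BE\Bigl[{\bf 1}\{\|X_1-X_2\|\ge1-\varepsilon\}\,\psi\bigl(n\max\{p_\varepsilon(X_1),p_\varepsilon(X_2)\}\bigr)\Bigr].
\]
The factor $\psi$ discounts pairs that come in clusters around a common point.

\begin{theorem}[Approximation]\label{thm:approx}
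There is a constant $C$, depending only on $d$, such that for each admissible $\mu$, each $n\ge2$ and each $\varepsilon\in(0,1)$,
\begin{align}
\bigl|\PP(1-M_n>\varepsilon)-e^{-\Lambda_n(\varepsilon)}\bigr|&\le C\bigl(n\|f\|_\infty\,\varepsilon^{(d+1)/2}\bigr)^{1/2}+\frac4{\sqrt n},\label{app1}\\
0\le\tfrac12n^2p(\varepsilon)-\Lambda_n(\varepsilon)&\le C\,(n\|f\|_\infty)^3\,\varepsilon^{d+2},\label{app2}\\
n^2p(\varepsilon)&\le C\,(n\|f\|_\infty)^2\,\varepsilon^{(d+3)/2}.\label{app3}
\end{align}
\end{theorem}

The three inequalities account for the three exponents $2/(d+1)$, $3/(d+2)$ and $4/(d+3)$.

For convex bodies the approximation can be made explicit. Let $K$ be a convex body of diameter $1$, and let $f$ be continuous and positive on $K$. Write $\varrho(u)$ for the length of a longest chord of $K$ with direction $u\in\Sd$, and let $U=\{u:\varrho(u)=1\}$. For $u\in U$ this chord is unique. We denote its endpoints by $x_u$ and $x_{-u}=x_u-u$. For $v\in u^\perp$, let $c_u(v)$ be the length of the intersection of $K$ with the line $x_u+v+\R u$. If there is a symmetric map $H_u$ of $u^\perp$ with
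\begin{equation}\label{defH}
c_u(v)=1-\tfrac12\langle H_uv,v\rangle+o(\|v\|^2)\qquad\text{as } v\to0,
\end{equation}
put
\[
\vartheta(u)=\frac{f(x_u)f(x_{-u})}{\sqrt{\det H_u}},
\]
and otherwise put $\vartheta(u)=0$. If $\partial K$ is of class $C^2$, then $H_u$ is the sum of the second fundamental forms at $x_u$ and $x_{-u}$. In that case $\vartheta$ is positive and continuous on $U$, and we extend it in any way to a positive continuous function on $\Sd$. Finally, let $\sigma$ denote surface measure on $\Sd$, let $\kappa_{d-1}$ be the volume of the unit ball in $\R^{d-1}$, and put
\[
b_d=\frac{2^{(d+1)/2}\kappa_{d-1}}{(d+1)(d+3)}.
\]

\begin{theorem}[Convex bodies]\label{thm:convex}
Let the support $K$ be a convex body of diameter $1$, and let $f$ be continuous and positive on $K$.
\begin{enumerate}[label=\rm(\alph*)]
\item Without any smoothness assumption, we have for each $t>0$
\[
\PP\bigl(n^{4/(d+3)}(1-M_n)>t\bigr)\to\exp\Bigl(-b_d\,t^{(d+3)/2}\int_U\vartheta\,\D\sigma\Bigr).
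\]
Thus the rate $n^{-4/(d+3)}$ is attained if and only if the integral is positive.
\item If $\partial K$ is of class $C^2$ and $U$ is infinite, then, uniformly in $\varepsilon>0$,
\[
\PP(1-M_n>\varepsilon)=\exp\Bigl(-b_d\,n^2\int_{\Sd}\bigl(\varrho(u)-1+\varepsilon\bigr)_+^{(d+3)/2}\vartheta(u)\,\sigma(\D u)\Bigr)+o(1).
\]
\end{enumerate}
\end{theorem}

Part (a) is in the spirit of Sch\"utt's theorem \cite{sch94} on the volume of random polytopes in arbitrary convex bodies. For $C^2$ bodies, part (b) answers the question in \cite{hj26} of how the exponent depends on the dimension of the diameter manifold and on the behaviour transversal to it; see Remark~\ref{rem:manifold}. Without smoothness, a manifold of diameters need not lead to a Weibull law. Remark~\ref{rem:example} shows this for a convex body of revolution in $\R^4$.

Subsection~\ref{subsecpairs} contains the geometric estimate on which Theorem~\ref{thm:approx} rests. It is a continuous form of a sharp inequality between antipodal and neighbouring pairs in finite sets. That inequality goes back to a conjecture of Steinerberger \cite{st25}, which was confirmed by Dam\'asdi and Ploscaru \cite{dp26} and, in every dimension, by Korsky \cite{ko26}. Subsection~\ref{subsecpoiss} develops the Poisson approximation and proves Theorem~\ref{thm:approx}. Subsection~\ref{subsecconstr} constructs supports with a prescribed limit law and completes the proof of Theorem~\ref{thm:main}. Convex bodies are treated in Subsection~\ref{subsecconvex}.

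\section{Proofs of the main results}\label{secmain}

\subsection{Nearly diametral pairs in an arbitrary set}\label{subsecpairs}

In this subsection, $C$ denotes constants that depend only on $d$. In view of \cite{ko26} we claim no novelty for the first lemma, but we include a short proof of the form that we need.

\begin{lemma}[Operator bound]\label{lemop}
Let $g_1,g_2\in L^2(\R^d)$ be nonnegative and vanish outside a common set of diameter at most $1$. Then, for $0<\varepsilon<1$,
\[
\iint{\bf 1}\{\|x-y\|\ge1-\varepsilon\}\,g_1(x)g_2(y)\,\D x\,\D y\le C\varepsilon^{(d+1)/2}\|g_1\|_2\|g_2\|_2.
\]
\end{lemma}

\begin{proof}
For $\varepsilon>1/2$ this follows from the Cauchy--Schwarz inequality, so let $\varepsilon\le1/2$. Distances larger than $1$ do not occur. Hence the integral does not change if the indicator is replaced by $k(x-y)$, where
\[
k(z)=\sum_{j=0}^d(-1)^j\binom dj{\bf 1}\{1+(j-1)\varepsilon\le\|z\|<1+j\varepsilon\}.
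\]
By Plancherel's theorem, it suffices to show that $|\widehat k|\le C\varepsilon^{(d+1)/2}$. In polar coordinates,
\[
\widehat k(\xi)=\int_{1-\varepsilon}^1\sum_{j=0}^d(-1)^j\binom dj\,\omega_\xi(r+j\varepsilon)\,\D r,\qquad
\omega_\xi(r)=r^{d-1}\int_{\Sd}e^{-\mathrm{i}r\langle\xi,u\rangle}\sigma(\D u).
\]
The Fourier transform of $\sigma$ and each of its derivatives are $O((1+\|\xi\|)^{-(d-1)/2})$; see \cite[Chapter VIII]{stein}. Writing $T=1+\|\xi\|$, we thus have
\[
|\omega_\xi(r)|\le CT^{-(d-1)/2},\qquad|\omega_\xi^{(d)}(r)|\le CT^{d-(d-1)/2},\qquad \tfrac12\le r\le 1+d.
\]
The sum in $\widehat k$ is a difference of order $d$ with step $\varepsilon$. Therefore
\[
|\widehat k(\xi)|\le C\varepsilon\,T^{-(d-1)/2}\min\{1,(\varepsilon T)^d\}\le C\varepsilon^{(d+1)/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemthree}
Let $\mu$ be admissible and $0<\varepsilon<1$. For each Borel set $S$,
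\begin{equation}\label{sparse}
\PP\bigl(X_1\in S,\ X_2\in S,\ \|X_1-X_2\|\ge1-\varepsilon\bigr)\le C\|f\|_\infty\,\varepsilon^{(d+1)/2}\mu(S).
\end{equation}
Moreover,
\begin{equation}\label{moments}
p(\varepsilon)\le C\|f\|_\infty^2\,\varepsilon^{(d+3)/2},\qquad \BE\,p_\varepsilon(X_1)^2\le C\|f\|_\infty^3\,\varepsilon^{d+2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|f{\bf 1}_S\|_2^2\le\|f\|_\infty\mu(S)$, Lemma~\ref{lemop} gives \eqref{sparse}.

Let $x,y\in K$ with $\|x-y\|\ge1-\varepsilon$. Moving $x$ away from $y$ by more than $\varepsilon$ takes it out of the convex hull of $K$. Hence $x$, and likewise $y$, belongs to the set $S_\varepsilon$ of points of the convex hull within distance $\varepsilon$ of its boundary. The volume of $S_\varepsilon$ is at most $\varepsilon$ times the surface area of the convex hull, so $\mu(S_\varepsilon)\le C\|f\|_\infty\varepsilon$. Taking $S=S_\varepsilon$ in \eqref{sparse} gives the bound for $p(\varepsilon)$.

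Finally, apply Lemma~\ref{lemop} with $g_1=p_\varepsilon{\bf 1}_K$ and $g_2=f{\bf 1}_{S_\varepsilon}$. The double integral equals $\|g_1\|_2^2$. Consequently,
\[
\|g_1\|_2^2\le C\varepsilon^{d+1}\|g_2\|_2^2\le C\|f\|_\infty^2\,\varepsilon^{d+2},
\]
and $\BE\,p_\varepsilon(X_1)^2\le\|f\|_\infty\|g_1\|_2^2$ completes the proof.
\end{proof}

\subsection{Poisson approximation with clusters}\label{subsecpoiss}

Inequality \eqref{sparse} does not prevent a single point from having many nearly diametral partners. It does imply that two such points are rarely partners of each other. We now show that this suffices to compute the probability that there is no nearly diametral pair.

Let $\nu$ be a finite measure on $\R^d$ without atoms, and let $\sim$ be a symmetric Borel relation. An \emph{edge} is a pair of distinct points with $x\sim y$. Put $N(x)=\{y:y\sim x\}$ and
\[
m(x)=\nu(N(x)),\qquad m_A(x)=\nu(N(x)\cap A),\qquad e(A)=\int_Am_A\,\D\nu.
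\]

\begin{lemma}\label{lemgraph}
Suppose that $e(A)\le\eta\,\nu(A)$ for some $\eta>0$ and all Borel sets $A$. Let $Q$ be the probability that a Poisson process with intensity measure $\nu$ contains no edge, and let
\[
\Lambda=\frac12\iint{\bf 1}\{x\sim y\}\,\psi\bigl(\max\{m(x),m(y)\}\bigr)\,\nu(\D x)\,\nu(\D y).
\]
Then $|Q-e^{-\Lambda}|\le28\sqrt\eta$.
\end{lemma}

As with Janson's inequality \cite{ja90}, one bound for $Q$ comes from a differential inequality and the other from positive correlation. Here, however, the expected number of pairs of adjacent edges may be arbitrarily large. We use the Mecke equation, the formula for the derivative with respect to the intensity, and the Harris--FKG inequality; see \cite[Chapters 4, 19 and 20]{lp}.

\begin{proof}
We may assume that $\delta:=\sqrt\eta\le1/28$. Put $H=\{m>\delta\}$, $L=\{m\le\delta\}$ and
\[
\Lambda_0=\tfrac12e(L)+\int_H\bigl(1-e^{-m_L}\bigr)\,\D\nu.
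\]

\emph{Step 1: comparison of $\Lambda$ and $\Lambda_0$.} On $H$ we have $1-e^{-m_L}\ge1-e^{-m}-m_H\ge\delta/2-m_H$. Hence $\Lambda_0\ge(\delta/2-\delta^2)\nu(H)\ge\delta\nu(H)/4$, and so
\begin{equation}\label{eH}
e(H)\le\delta^2\nu(H)\le4\delta\Lambda_0.
\end{equation}
The part of $\Lambda$ coming from $L\times L$ lies between $(1-\delta/2)e(L)/2$ and $e(L)/2$. The part coming from $H\times H$ lies between $0$ and $e(H)/2$. The remaining part equals $\int_Hm_L\psi(m)\,\D\nu$, and
\[
1-e^{-m_L}-m_H\le 1-e^{-m}-m_H\psi(m)=m_L\psi(m)\le m_L\psi(m_L)=1-e^{-m_L}.
\]
Together with \eqref{eH}, this yields
\begin{equation}\label{LL0}
(1-5\delta)\Lambda_0\le\Lambda\le(1+2\delta)\Lambda_0.
\end{equation}

\emph{Step 2: upper bound for $Q$.} For a finite set $\xi\subset L$, let $N(\xi)=\bigcup_{y\in\xi}N(y)$ and
\[
G(\xi)={\bf 1}\{\xi\text{ contains no edge}\}\exp\bigl(-\nu(H\cap N(\xi))\bigr).
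\]
For $0\le t\le1$, let $\Xi_t$ be a Poisson process on $L$ with intensity measure $t\nu$, and put $Z(t)=\BE\,G(\Xi_t)>0$. Then $Z(0)=1$, and $Z(1)$ is the probability that the original process has no edge with an endpoint in $L$. In particular $Q\le Z(1)$.

Let $\PP_t$ and $\BE_t$ refer to a random set $\xi$ whose law has density $G/Z(t)$ with respect to that of $\Xi_t$. For $y\in L$ we have $G(\xi\cup\{y\})=c(y,\xi)G(\xi)$, where
\[
c(y,\xi)={\bf 1}\{\xi\cap N(y)=\emptyset\}\,e^{-h(y,\xi)},\qquad h(y,\xi)=\nu\bigl((H\cap N(y))\setminus N(\xi)\bigr)\le m_H(y)\le\delta.
\]
The derivative formula $Z'(t)=\int_L\BE[G(\Xi_t\cup\{y\})-G(\Xi_t)]\,\nu(\D y)$ therefore reads
\begin{equation}\label{deriv}
-\frac{Z'(t)}{Z(t)}=\int_L\Bigl(\PP_t(\xi\cap N(y)\ne\emptyset)+\BE_t\bigl[{\bf 1}\{\xi\cap N(y)=\emptyset\}(1-e^{-h(y,\xi)})\bigr]\Bigr)\nu(\D y).
\end{equation}
Since $G$ is decreasing, each Borel set $A\subset L$ satisfies
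\begin{equation}\label{void}
\PP_t(\xi\cap A=\emptyset)=e^{-t\nu(A)}\,\frac{\BE\,G(\Xi_t\setminus A)}{Z(t)}\ge e^{-t\nu(A)}.
\end{equation}
It follows that $\BE_tc(z,\xi)\ge e^{-tm_L(z)-m_H(z)}\ge e^{-\delta}$ for $z\in L$.

Fix $y\in L$, and let $T$ be the number of points of $\xi$ in $N(y)$. The Mecke equation and the monotonicity of $G$ give
\[
\BE_tT=t\int_{N(y)\cap L}\BE_tc(z,\xi)\,\nu(\D z)\ge e^{-\delta}t\,m_L(y),\qquad\BE_t[T(T-1)]\le t^2m_L(y)^2.
\]
The first summand in \eqref{deriv} is at least $\BE_tT-\frac12\BE_t[T(T-1)]$, and hence at least $(1-2\delta)t\,m_L(y)$. Since $1-e^{-h}\ge(1-\delta/2)h$, Fubini's theorem and \eqref{void} show that the second summand is at least
\[
\Bigl(1-\frac\delta2\Bigr)\int_{H\cap N(y)}\PP_t\bigl(\xi\cap(N(y)\cup N(x))=\emptyset\bigr)\nu(\D x)\ge(1-2\delta)\int_{H\cap N(y)}e^{-tm_L(x)}\nu(\D x).
\]
Integrating over $y$, we obtain
\[
-\frac{Z'(t)}{Z(t)}\ge(1-2\delta)\Bigl(t\,e(L)+\int_Hm_Le^{-tm_L}\,\D\nu\Bigr).
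\]
Integration over $t\in[0,1]$ now gives $-\log Q\ge(1-2\delta)\Lambda_0$.

\emph{Step 3: lower bound for $Q$.} Formulas \eqref{deriv} and \eqref{void} remain true if $(L,H)$ is replaced by $(A,\emptyset)$ for any Borel set $A$. They then give $-Z'(t)/Z(t)\le t\,e(A)$. Thus the probability of no edge within $A$ is at least $e^{-e(A)/2}$. By Jensen's inequality, the probability of no edge between $L$ and $H$ is
\[
\BE\exp\bigl(-\nu(H\cap N(\Xi_1))\bigr)\ge\exp\Bigl(-\int_H(1-e^{-m_L})\,\D\nu\Bigr).
\]
The absence of edges within $L$, within $H$, and between $L$ and $H$ are three decreasing events. The Harris--FKG inequality and \eqref{eH} yield
\[
-\log Q\le\Lambda_0+\tfrac12e(H)\le(1+2\delta)\Lambda_0.
\]

Combining both bounds with \eqref{LL0}, we find $|\log Q+\Lambda|\le7\delta\Lambda_0\le14\delta\Lambda\le\Lambda/2$. Hence $|Q-e^{-\Lambda}|\le14\delta\Lambda e^{-\Lambda/2}\le28\delta$.
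\end{proof}

The next lemma passes from a Poisson sample to a sample of fixed size.

\begin{lemma}\label{lemdepo}
Let $Q$ be the probability that no two points of a Poisson process with intensity measure $n\mu$ have distance at least $1-\varepsilon$. Then $|Q-\PP(1-M_n>\varepsilon)|\le4/\sqrt n$.
\end{lemma}

\begin{proof}
Let $q_l$ be the probability that there is no such pair among $X_1,\ldots,X_l$. If $l+1$ points contain such a pair, then at most two of them have the property that their removal destroys all such pairs. By exchangeability, $0\le q_l-q_{l+1}\le2/(l+1)$. This gives $|q_l-q_n|\le4|l-n|/n$ for $l\ge n/2$, and the same bound is trivial for $l<n/2$. It remains to average over $l$ with respect to the Poisson distribution with mean $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $\nu=n\mu$, and let $x\sim y$ mean that $\|x-y\|\ge1-\varepsilon$. Then $m=np_\varepsilon$ on $K$, and $\Lambda=\Lambda_n(\varepsilon)$. By \eqref{sparse}, Lemma~\ref{lemgraph} applies with $\eta=Cn\|f\|_\infty\varepsilon^{(d+1)/2}$. Together with Lemma~\ref{lemdepo}, this proves \eqref{app1}. Since $0\le1-\psi(s)\le s/2$, bounding the maximum in \eqref{deflambda} by the sum gives
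\[
0\le\tfrac12n^2p(\varepsilon)-\Lambda_n(\varepsilon)\le\tfrac12n^3\,\BE\,p_\varepsilon(X_1)^2.
\]
Thus \eqref{app2} and \eqref{app3} follow from \eqref{moments}.
\end{proof}

\subsection{Supports with a prescribed limit law}\label{subsecconstr}

The support constructed below consists of many small components. Each is made of a tiny set near the centre of a unit sphere and a much larger set near a cap of that sphere. Sample points in the tiny sets are the centres of the clusters.

\begin{lemma}[Realization]\label{lemreal}
Let $0<\gamma\le3/(d+2)$, and let $\varphi$ be a nonzero Bernstein function. There are a compact set $K\subset\R^d$ of diameter $1$, equal to the closure of its interior, and a sequence $(a_n)$, regularly varying with exponent $\gamma$, such that $a_n(1-M_n)$ has the limit law $F_{\gamma,\varphi}$ under the uniform distribution on $K$. If $\gamma<3/(d+2)$, then $a_n$ is a constant multiple of $n^\gamma$.
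\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} Let $\rho=1/\gamma\ge(d+2)/3>1$. For $0<z<1$, put $R(z)=z^\rho$ if $\rho>(d+2)/3$, and $R(z)=z^\rho\exp(-\sqrt{|\log z|})$ otherwise. In both cases $R(z)/z^\rho$ is nondecreasing. As $z\downarrow0$, we have $zR'(z)/R(z)\to\rho$ and
\begin{equation}\label{slack}
R(z)=o\bigl(z^{(d+2)/3}|\log z|^{-c}\bigr)\qquad\text{for each }c>0.
\end{equation}
Every Bernstein function is a pointwise limit of finite sums of functions $w(1-e^{-\beta s})$ with $w,\beta>0$. Indeed, the integral can be discretized, and the constant and linear terms arise as $\beta\to\infty$ and $\beta\to0$. By repeating members of an approximating sequence, we can choose for all large $j$
\[
\varphi_j(s)=\sum_{r=1}^{r_j}w_{jr}\bigl(1-e^{-\beta_{jr}s}\bigr),\qquad r_j\le j,\quad0<w_{jr},\beta_{jr}\le j,
\]
such that $\varphi_j\to\varphi$. By monotonicity, the convergence is locally uniform on $(0,\infty)$.

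In what follows $j\ge j_0$, where $j_0$ is sufficiently large. Put
\[
h_j=2^{-j},\quad\ell_j=h_j^{1/3},\quad\tau_j=\frac{h_j}j,\quad k_j=\bigl\lfloor(j^4\ell_j)^{1-d}\bigr\rfloor,\quad\Delta_j=\frac{R(2h_j)-R(h_j)}{k_j},
\]
and define $\delta_{ji}\in(h_j,2h_j]$ by $R(\delta_{ji})=R(h_j)+i\Delta_j$ for $1\le i\le k_j$. There will be one component for each triple $(j,i,r)$ with $i\le k_j$ and $r\le r_j$. We call $j$ its \emph{generation}.

Fix $u_\infty\in\Sd$, and let $u_j$ be the point at arc length $1/j$ from $u_\infty$ along a fixed oriented great circle. To the components of generation $j$ we assign directions in the cap of radius $j^{-2}/10$ around $u_j$, at mutual distances at least $10\ell_j$. This is possible because $jk_j=o((j^2\ell_j)^{1-d})$. The cap of generation $j$ has distance at least $j^{-2}/2$ from all later caps. Hence any two components of generations $j\le j'$ have directions at distance at least $10\ell_j$.

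\emph{Step 2: the components.} Consider a triple $(j,i,r)$ with direction $u$, and drop the indices from $h,\ell,\tau,\delta,w,\beta$. Let $A$ be a closed cylinder of volume $w\Delta_j$ contained in
\[
\bigl\{(\tfrac12-a)u+\xi:\ 0\le a\le\tau,\ \xi\perp u,\ \|\xi\|\le\tau/\ell\bigr\}.
\]
Let $B$ be the closure of
\[
\bigl\{\tfrac12u-(1-z)v:\ \delta-\tau\le z\le j^3h,\ v\in\Sd,\ \|v-u\|\le\theta(z)\bigr\}.
\]
We call $z$ the \emph{depth} of a point of $B$. The piecewise continuous function $\theta$, with values in $(0,\ell]$, is chosen as follows. The volume of the part of $B$ with depth at most $z$ grows linearly from $0$ to $\beta R(\delta)$ on $[\delta-\tau,\delta]$, and it equals $\beta R(z)$ for $\delta\le z\le j^3h$.

Both choices are possible by \eqref{slack}. Up to factors bounded by fixed powers of $j$, the volume available for $A$ is $h^{d-(d-1)/3}$, and the volume required is at most $R(h)h^{(d-1)/3}$. In the same sense, the cross-section available for $B$ is $h^{(d-1)/3}$, and the cross-section required is at most $R(h)/h$.

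Let $x\in A$, and let $y\in B$ have depth $z$. Then $x-y=(1-z)v+\zeta$ with $\zeta=\xi-au$. Since $\langle\xi,v\rangle=\langle\xi,v-u\rangle$, we have $|\langle\zeta,v\rangle|\le2\tau$. Moreover $\|\zeta\|^2=o(\tau)$. Therefore
\begin{equation}\label{within}
z-3\tau\le1-\|x-y\|\le z+3\tau.
\end{equation}
We also have $\|x-u/2\|\le\ell$, $\|y+u/2\|\le2\ell$, $\|x\|^2\le\frac14+\frac12\ell^2$ and
\[
\|y\|^2=(\tfrac12-z)^2+\tfrac12(1-z)\|u-v\|^2\le\tfrac14+\tfrac12\ell^2.
\]
In particular, the components are pairwise disjoint. Now let $x\in A$ and $y\in B'$ belong to different components, and let $j$ be the smaller of their generations. Then $\|x+y\|\ge5\ell_j-3\ell_j$. The parallelogram law gives $\|x-y\|^2\le1+2\ell_j^2-4\ell_j^2$, so that
\begin{equation}\label{between}
1-\|x-y\|\ge\ell_j^2.
\end{equation}
Two points from sets of type $A$, or two points from sets of type $B$, have distance less than $1/2$.

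Let $K$ be the union of all components and the two points $\pm u_\infty/2$. Then $K$ is compact, it is the closure of its interior, and it has diameter $1$.

\emph{Step 3: the limit.} Consider a Poisson process on $K$ with constant intensity $\lambda$, and call two points an edge if their distance is at least $1-\varepsilon$. Let $\varepsilon\to0$ and $\lambda R(\varepsilon)\to s\in(0,\infty)$. We claim that the probability of no edge tends to $e^{-s\varphi(s)}$.

Put $J=\log_2(1/\varepsilon)$, and call generation $j$ \emph{late} if $h_j<\varepsilon/J^2$. The sets $A$ of generation $j$ have total volume at most $j^2R(2h_j)$. Summing over the late generations gives
\[
O\bigl(J^2R(2\varepsilon/J^2)\bigr)=O\bigl(J^{2-2\rho}R(\varepsilon)\bigr)=o(1/\lambda).
\]
With probability tending to one, these sets contain no point of the process. If $j$ is not late, then $\ell_j^2\ge(\varepsilon/J^2)^{2/3}>\varepsilon$. By \eqref{between}, we therefore need only consider edges within a single component that is not late. By \eqref{within}, a component with $h_j>2\varepsilon$ contains no edge.

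For the remaining components we have $j\ge J-1$, $4\tau_j\le10\varepsilon/J$ and $j^3h_j\ge2\varepsilon$. Put $\varepsilon_\pm=(1\pm10/J)\varepsilon$. By \eqref{within}, the probability that component $(j,i,r)$ contains an edge lies between $\pi_{jir}(\varepsilon_-)$ and $\pi_{jir}(\varepsilon_+)$, where
\[
\pi_{jir}(z)={\bf 1}\{\delta_{ji}\le z\}\bigl(1-e^{-\lambda w_{jr}\Delta_j}\bigr)\bigl(1-e^{-\lambda\beta_{jr}R(z)}\bigr).
\]
Here $\lambda w_{jr}\Delta_j=O(j/k_j)\to0$ uniformly. Summing over the remaining components, we obtain
\[
\sum_{j,i,r}\pi_{jir}(\varepsilon_\pm)=(1+o(1))\,\lambda\sum_j\varphi_j\bigl(\lambda R(\varepsilon_\pm)\bigr)\,\Delta_j\,\#\{i:\delta_{ji}\le\varepsilon_\pm\}.
\]
The definition of $\delta_{ji}$ shows that $\sum_j\Delta_j\#\{i:\delta_{ji}\le\varepsilon_\pm\}\sim R(\varepsilon)$. Furthermore, $\varphi_j(\lambda R(\varepsilon_\pm))\to\varphi(s)$ uniformly in $j\ge J-1$. Hence both sums tend to $s\varphi(s)$. The components are independent and the summands are uniformly small, so the claim follows.

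For large $n$, define $a_n$ by $nR(1/a_n)=\Vol(K)$. This sequence is regularly varying with exponent $\gamma$. For $\lambda=n/\Vol(K)$ and $\varepsilon=t/a_n$ we have $\lambda R(\varepsilon)\to t^{1/\gamma}$. The claim and Lemma~\ref{lemdepo} complete the proof.
\end{proof}

All parts of the classification are now available.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $a_n(1-M_n)\vertk Y$, where $\PP(Y>0)>0$ and $(a_n)$ is regularly varying with exponent $\gamma>2/(d+1)$. Put $\varepsilon_n=1/a_n$, so that $n\varepsilon_n^{(d+1)/2}\to0$. With $V_n=n\max\{p_{\varepsilon_n}(X_1),p_{\varepsilon_n}(X_2)\}$, define
\[
\varphi_n(s)=\frac{n^2}2\,\BE\bigl[{\bf 1}\{\|X_1-X_2\|\ge1-\varepsilon_n\}\,s\,\psi(sV_n)\bigr],\qquad s>0.
\]
Since $s\psi(sv)$ equals $(1-e^{-sv})/v$ for $v>0$ and $s$ for $v=0$, each $\varphi_n$ is a Bernstein function. In particular,
\begin{equation}\label{concave}
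\varphi_n(s)\le\varphi_n(s')\le\frac{s'}s\,\varphi_n(s),\qquad0<s<s'.
\end{equation}

Let $s>0$ be such that $\PP(Y=s^\gamma)=0$, and put $l=\lfloor sn\rfloor$. Since $a_l/a_n\to s^\gamma$,
\[
\PP(1-M_l>\varepsilon_n)=\PP\bigl(a_l(1-M_l)>a_l/a_n\bigr)\to\PP(Y>s^\gamma).
\]
On the other hand, $\Lambda_l(\varepsilon_n)=(l/n)\varphi_n(l/n)$. By \eqref{app1} and \eqref{concave}, it follows that
\[
\exp\bigl(-s\varphi_n(s)\bigr)\to\PP(Y>s^\gamma).
\]
The right-hand side is positive for small $s$, and only countably many $s$ were excluded. By \eqref{concave}, $\varphi_n$ thus converges at every point of $(0,\infty)$ to a finite limit $\varphi$. A finite pointwise limit of Bernstein functions is a Bernstein function \cite[Chapter 3]{ssv}. Hence $Y$ has the distribution function $F_{\gamma,\varphi}$, and $\varphi\not\equiv0$ because $Y$ is finite.

If $\gamma>3/(d+2)$, then $n^3\varepsilon_n^{d+2}\to0$, and \eqref{app2} gives $\frac12l^2p(\varepsilon_n)\to s\varphi(s)$. Therefore $\varphi(s)=bs$ with $b=\lim\frac12n^2p(\varepsilon_n)$. If $\gamma>4/(d+3)$, then \eqref{app3} forces $b=0$, which is impossible. This proves (a) and shows that no laws other than those listed occur in (b) and (c).

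The laws in (c) all occur by Lemma~\ref{lemreal}. For (b), write $\gamma=4/(d-1+4\beta)$ with $\beta\ge1$. Take the bounded density proportional to $(1-2\|x\|)^{\beta-1}$ on the ball of radius $1/2$. It is spherically symmetric, and $\PP(\|X_1\|>\frac12-z)\sim cz^\beta$ as $z\downarrow0$. For such distributions, Mayer and Molchanov \cite{mm07} proved that $n^\gamma(1-M_n)$ has a Weibull limit with shape parameter $(d-1+4\beta)/2=2/\gamma$; see also \cite[Theorem 5.1]{jj15}. Multiplying the normalization by a constant gives every $b>0$.
\end{proof}

\subsection{Convex bodies}\label{subsecconvex}

We now work under the assumptions of Theorem~\ref{thm:convex}, and constants may depend on $K$ and $f$. For every $u\in\Sd$ and $v\in u^\perp$, let $c_u(v)$ be the length of the intersection of $K$ with the line obtained by shifting the line of a fixed longest chord of direction $u$ by $v$. Two parallel chords of length at least $r>0$, on lines at distance $\|v\|$, span a trapezoid with a diagonal of length at least $(r^2+\|v\|^2)^{1/2}$. Therefore
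\begin{equation}\label{trapez}
c_u(v)^2+\|v\|^2\le1\qquad\text{whenever }c_u(v)>0.
\end{equation}
This shows that the diameter with direction $u\in U$ is unique. It also shows that all eigenvalues of the map $H_u$ in \eqref{defH} are at least $1$.

\begin{lemma}[Two-point tail]\label{lemtail}
As $\varepsilon\downarrow0$, we have $\varepsilon^{-(d+3)/2}p(\varepsilon)\to2b_d\int_U\vartheta\,\D\sigma$. If $\partial K$ is of class $C^2$, then
\[
p(\varepsilon)\sim2b_d\int_{\Sd}\bigl(\varrho(u)-1+\varepsilon\bigr)_+^{(d+3)/2}\vartheta(u)\,\sigma(\D u).
\]
\end{lemma}

The proof expands the covariogram of $K$ near the boundary of its support. For smooth bodies this device is familiar from the covariogram problem \cite{bsv}.

\begin{proof}
With $g(z)=\int_{K\cap(K+z)}f(x)f(x-z)\,\D x$, we have
\begin{equation}\label{polar}
p(\varepsilon)=\int_{\Sd}\int_{1-\varepsilon}^1g(ru)\,r^{d-1}\,\D r\,\sigma(\D u),\qquad\Vol\bigl(K\cap(K+ru)\bigr)=\int_{u^\perp}(c_u(v)-r)_+\,\D v.
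\end{equation}
For $s\ge0$ and a positive definite map $H$ of $u^\perp$,
\begin{equation}\label{parab}
\int_{u^\perp}\bigl(s-\tfrac12\langle Hw,w\rangle\bigr)_+\D w=(d+3)\,b_d\,\frac{s^{(d+1)/2}}{\sqrt{\det H}}.
\end{equation}
Substitute $r=1-\varepsilon s$ with $0\le s\le1$, and $v=\sqrt\varepsilon\,w$. The volume in \eqref{polar} becomes
\begin{equation}\label{scaled}
\varepsilon^{(d+1)/2}\int_{u^\perp}\Bigl(s-\frac{1-c_u(\sqrt\varepsilon\,w)}\varepsilon\Bigr)_+\D w.
\end{equation}
The integrand is at most $1$, and by \eqref{trapez} it vanishes for $\|w\|^2>2$. We may thus use dominated convergence in $(u,s,w)$. If $u\notin U$, the integrand vanishes for small $\varepsilon$.

For $u\in U$, consider the closed convex functions
\[
\Phi_\pm(v)=\inf\{a:x_{\pm u}+v\mp au\in K\}\in[0,\infty],\qquad v\in u^\perp.
\]
Then $c_u=(1-\Phi_+-\Phi_-)_+$. In terms of the support function $h_K$, their Legendre transforms are
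\[
\Phi_\pm^*(y)=h_K(\pm u+y)-\langle x_{\pm u},\pm u+y\rangle,\qquad y\in u^\perp.
\]
By Alexandrov's theorem, $h_K$ has second-order Taylor expansions at $u$ and $-u$ for almost every $u$. For such $u\in U$, there are positive semidefinite maps $T_\pm$ with
\[
\varepsilon^{-1}\Phi_\pm^*(\sqrt\varepsilon\,y)\to\tfrac12\langle T_\pm y,y\rangle
\]
locally uniformly. Moreover,
\[
\varepsilon^{-1}\Phi_\pm(\sqrt\varepsilon\,w)=\sup_y\bigl(\langle y,w\rangle-\varepsilon^{-1}\Phi_\pm^*(\sqrt\varepsilon\,y)\bigr).
\]
If $T_\pm$ is invertible, then by concavity the supremum tends to $\frac12\langle T_\pm^{-1}w,w\rangle$. Otherwise it tends to infinity for each $w$ not orthogonal to the kernel of $T_\pm$, and hence for almost every $w$.

Thus there are two cases. Either \eqref{defH} holds with $H_u=T_+^{-1}+T_-^{-1}$, or $\vartheta(u)=0$ and the integral in \eqref{scaled} tends to $0$. Since $K\cap(K+ru)$ shrinks to $x_u$ as $r\uparrow1$, formula \eqref{parab} gives in both cases
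\[
\varepsilon^{-(d+1)/2}g\bigl((1-\varepsilon s)u\bigr)\to(d+3)\,b_d\,s^{(d+1)/2}\,\vartheta(u).
\]
Integration over $s$ and $u$ proves the first assertion.

Now let $\partial K$ be of class $C^2$. By compactness, chords of length at least $1-\varepsilon$ are uniformly close to diameters as $\varepsilon\downarrow0$. Diameters meet $\partial K$ orthogonally. By the implicit function theorem, the chord length is twice differentiable in $v$ near a diameter, and its Hessian depends continuously on the line. For $u$ near $U$, let $-H_u$ be this Hessian at $v=0$. It is uniformly negative definite, and the gradient at $v=0$ vanishes. Taylor's formula gives
\[
c_u(v)=\varrho(u)-\tfrac12(1+o(1))\langle H_uv,v\rangle,
\]
uniformly for $\varrho(u)\ge1-\varepsilon$ and $\|v\|^2\le2\varepsilon$. Using \eqref{parab} and the continuity of $f$ and $\vartheta$, we obtain
\[
g(ru)=(1+o(1))\,(d+3)\,b_d\,(\varrho(u)-r)_+^{(d+1)/2}\,\vartheta(u),
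\]
uniformly in $u$ and $r\ge1-\varepsilon$. Inserting this into \eqref{polar} proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For $\varepsilon=tn^{-4/(d+3)}$, the right-hand sides of \eqref{app1} and \eqref{app2} tend to $0$. Hence (a) follows from Lemma~\ref{lemtail}.

Under the assumptions of (b), Blaschke's rolling theorem shows that $K$ is a union of balls of some fixed radius $r_0\le1/4$. Let $x,y\in K$ with $\|x-y\|\ge1-\varepsilon$, and let $z$ be the centre of such a ball containing $x$, chosen independently of $y$. Then $\|y-z\|\le1-r_0$, and hence $r_0-\varepsilon\le\|x-z\|\le r_0$. If $\theta$ is the angle between $y-x$ and $z-x$, then for small $\varepsilon$
\[
(1-r_0)^2\ge\|y-z\|^2\ge(1-\varepsilon-r_0)^2+2(1-\varepsilon)(r_0-\varepsilon)(1-\cos\theta).
\]
So $\theta=O(\sqrt\varepsilon)$, which implies $\sup_{x\in K}p_\varepsilon(x)=O(\varepsilon^{(d+1)/2})$. Therefore
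\begin{equation}\label{nocluster}
\Lambda_n(\varepsilon)=\bigl(1+O(n\varepsilon^{(d+1)/2})\bigr)\,\tfrac12n^2p(\varepsilon).
\end{equation}

For $u\in U$, the two caps of $K$ of height $\varepsilon/2$ at $x_u$ and $x_{-u}$ have probabilities at least $c\varepsilon^{(d+1)/2}$, where $c>0$ does not depend on $u$. Points from opposite caps have distance at least $1-\varepsilon$. For finitely many distinct $u$, the products of the two caps are disjoint if $\varepsilon$ is small. Since $U$ is infinite, it follows that $p(\varepsilon)/\varepsilon^{d+1}\to\infty$.

We can thus choose $\varepsilon_n$ with $n\varepsilon_n^{(d+1)/2}\to0$ and $n^2p(\varepsilon_n)\to\infty$. For $\varepsilon\le\varepsilon_n$, assertion (b) follows from \eqref{app1}, \eqref{nocluster} and Lemma~\ref{lemtail}. For $\varepsilon\ge\varepsilon_n$, both the probability and the exponential tend to $0$ uniformly, by monotonicity.
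\end{proof}

\section{Remarks and open problems}

\begin{remark}\label{rem:domain}
Theorem~\ref{thm:approx} also describes the domains of attraction. Let $\mu$ be admissible, and let $(a_n)$ be regularly varying with exponent $\gamma>2/(d+1)$. Then $a_n(1-M_n)$ has the limit law $F_{\gamma,\varphi}$ if and only if
\[
\Lambda_n(t/a_n)\to t^{1/\gamma}\varphi(t^{1/\gamma}),\qquad t>0.
\]
For $\gamma>3/(d+2)$, we may replace $\Lambda_n$ by $n^2p/2$. In particular, the two-point tail
\[
p(\varepsilon)\sim c\,\varepsilon^\alpha\qquad\text{with}\qquad c>0,\quad\alpha<\tfrac23(d+2)
\]
by itself implies $\PP(n^{2/\alpha}(1-M_n)>t)\to\exp(-ct^\alpha/2)$, whatever the support may be.
\end{remark}

\begin{remark}\label{rem:manifold}
In Theorem~\ref{thm:convex}(b), suppose that $U$ is a compact smooth submanifold of $\Sd$, without boundary, of dimension $m$ with $1\le m\le d-2$. Use tubular coordinates $(u,y)$, where $u\in U$ and $y$ lies in the normal space $N_u$ of $U$ in $\Sd$. Assume that $1-\varrho(u,y)\sim P_u(y)$ as $y\to0$, uniformly in $u$. Here $P_u(y)$ is jointly continuous, positive for $y\ne0$, and positively homogeneous of degree $\beta>0$ in $y$. Rescaling $y$ by $\varepsilon^{1/\beta}$ gives $\PP(n^{2/\alpha}(1-M_n)>t)\to\exp(-bt^\alpha)$, where
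\[
\alpha=\frac{d+3}2+\frac{d-1-m}\beta,\qquad b=b_d\int_U\vartheta(u)\int_{N_u}\bigl(1-P_u(y)\bigr)_+^{(d+3)/2}\,\D y\,\mathcal H^m(\D u),
\]
and $\mathcal H^m$ is $m$-dimensional Hausdorff measure. For the ellipsoids of \cite{hj26} we have $m=k-1$ and $\beta=2$, which recovers $\alpha=d+\frac32-\frac k2$. The exponent is the same for every positive continuous density, in agreement with the conjecture made there.
\end{remark}

\begin{remark}\label{rem:example}
Laws other than the Weibull law already occur for simple convex bodies. In the plane, put $P=(\frac14,0)$ and $u_\theta=(-\cos\theta,\sin\theta)$, and let $\Gamma=\{P+u_\theta:\pi/4\le\theta\le\pi/3\}$. Let $E$ be the convex hull of $P$, $\Gamma$ and their mirror images in the vertical axis. Consider the uniform distribution on the convex body
\[
K=\{(x,z)\in\R^3\times\R:(\|x\|,z)\in E\},
\]
and put $V=\Vol(K)$.

The diameter of $E$ is $1$. It is attained only between $P$ and $\Gamma$ and between their mirror images. The cone $\mathcal C$ generated by $E-P$ is spanned by $(-1,0)$ and $(\sqrt2-1,\sqrt2)$. Hence $\langle\xi,u_\theta\rangle\ge\|\xi\|/3$ for all $\xi\in\mathcal C$ and all $\theta$ in a neighbourhood of $[\pi/4,\pi/3]$.

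For $x=(re,z)$ and $y=(-r'e',z')$ with $e,e'\in\mathbb S^2$ and $r,r'\ge0$, we have
\[
\|x-y\|^2=\|(r,z)-(-r',z')\|^2-2rr'(1-\langle e,e'\rangle).
\]
So the diameters of $K$ form a copy of the manifold with boundary $\mathbb S^2\times[\pi/4,\pi/3]$. After possibly interchanging $x$ and $y$, a pair with $\|x-y\|\ge1-\varepsilon$ has the form
\[
(r,z)=P+\varepsilon\xi,\qquad(-r',z')=P+(1-\varepsilon a)u_\theta,\qquad\xi\in\mathcal C,\quad a\ge0,
\]
where $\varepsilon\xi$ and $\varepsilon a$ are small and $\theta$ is close to $[\pi/4,\pi/3]$. By the inequality on $\mathcal C$, the quantities $\xi$, $a$ and $(1-\langle e,e'\rangle)/\varepsilon$ are bounded. The condition on the distance becomes
\[
rr'(1-\langle e,e'\rangle)\le\varepsilon\bigl(1-a-\langle\xi,u_\theta\rangle\bigr)+O(\varepsilon^2).
\]
The cap $\{e':1-\langle e,e'\rangle\le s\}$ has area $2\pi s$. It follows that $p_\varepsilon(y)=O(\varepsilon^3)$ and $p_\varepsilon(x)=O(\varepsilon^2)$. Integration over $e'$ and $a$ gives
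\[
\frac{p_\varepsilon(x)}{\varepsilon^2}\to h(\xi):=\frac{4\pi}V\int_{\pi/4}^{\pi/3}\bigl(\cos\theta-\tfrac14\bigr)\bigl(1-\langle\xi,u_\theta\rangle\bigr)_+^2\,\D\theta.
\]
For $\varepsilon=t/\sqrt n$, replacing the maximum in \eqref{deflambda} by $p_\varepsilon(x)$ causes an error $O(n^3\varepsilon^7)=o(1)$. What remains is $n\int(1-e^{-np_\varepsilon(x)})\,\mu(\D x)$, taken over the points $x$ with $(r,z)$ near $P$. After integration over $e$, the measure $\mu(\D x)$ becomes $4\pi r^2\varepsilon^2\,\D\xi/V$. Dominated convergence and \eqref{app1} now yield
\[
\PP\bigl(\sqrt n\,(1-M_n)>t\bigr)\to\exp\Bigl(-\frac{\pi t^2}{4V}\int_{\mathcal C}\bigl(1-e^{-t^2h(\xi)}\bigr)\,\D\xi\Bigr).
\]
The exponent is of order $t^4$ as $t\to0$ and of order $t^2$ as $t\to\infty$. The limit is therefore not a Weibull law. Here $\gamma=1/2=3/(d+2)$, so for $d=4$ the lower end of the range in Theorem~\ref{thm:main}(b) is sharp even for uniform distributions on convex bodies.
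\end{remark}

\begin{remark}
Informally, the linear term of $\varphi$ accounts for isolated nearly diametral pairs, and the other terms account for clusters of pairs with a common point. These two contributions correspond to the isolated-edge and star components in Kallenberg's representation of exchangeable random measures in the plane \cite{ka90}.
\end{remark}

\medskip

The classification stops at $\gamma=2/(d+1)$. For $0<\gamma\le2/(d+1)$, Lemma~\ref{lemreal} shows that $\mathcal L_\gamma$ still contains every law $F_{\gamma,\varphi}$. However, the error term in \eqref{app1} need no longer tend to zero, and we have not determined which further laws, if any, occur.

A second problem is to find out which Bernstein functions arise from uniform distributions on convex bodies. The supports in Lemma~\ref{lemreal} are far from convex, while Remark~\ref{rem:example} shows that convexity alone does not force a Weibull law.

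Finally, the ball shows that the order of the bound \eqref{app3} is optimal, but we do not know whether the square root in the first error term of \eqref{app1} can be removed.

\end{document}
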